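# Multiplier Consensus Is Necessary for Tractable Selection of Generalized Nash Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed algorithms for Generalized Nash Equilibrium Problems (GNEPs) almost always compute the variational equilibrium (v-GNE), at which all agents attach the same multiplier to each shared constraint. This restriction is often regarded as an artifact of the available proofs. This paper shows that it is forced by computational complexity.

I consider any consistent method of selecting equilibria of strongly monotone games. Suppose that, on some quadratic game, it picks one equilibrium continuously in the linear cost terms and sometimes picks an interior point. Then either it picks the v-GNE, or it is intractable: it is PPAD-hard to approximate and requires exponentially many pseudo-gradient evaluations.

For rules applied one inequality constraint at a time, I prove a complete dichotomy. A rule that accepts every outcome with equal multipliers is solvable in polynomial time on quadratic games, and every other rule is intractable. The hard side includes Rosen's normalized equilibria for every fixed unequal weighting, and every quota guarantee. For a broad class of rules, PPAD-hardness persists with scalar agents and uncoupled costs. Finally, deciding whether any equilibrium other than the v-GNE exists is NP-hard.

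# 1 Introduction

When agents share a road, a channel or a supply of energy, their game usually has a continuum of Generalized Nash Equilibria (GNEs). These equilibria differ in who yields when a shared constraint becomes active. Solving such a game therefore includes choosing among its equilibria.

The standard choice is the v-GNE. It is unique in a strongly monotone game, and simple distributed methods find it. However, it depends on the units in which each agent measures its cost, and it promises no agent any share of a resource. This motivates algorithms for other GNEs.

Yin [1] attributes the focus on v-GNEs mainly to the convenience of monotone operator theory. For shared linear equalities, that work gives primal–dual dynamics that exchange no multipliers and reach non-variational GNEs. The limit is determined by the differences between the initial multipliers. The natural next question is which non-variational equilibria an efficient algorithm can be asked to deliver, in particular under shared inequalities.

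## 1.1 Overview

The results concern strongly monotone games with linear constraints, for which finding *some* GNE is easy. They apply to centralized as well as distributed algorithms.

1. **Arbitrary shared constraints (Theorem 1).** A consistent selection that is single-valued and continuous is either intractable or described by a monotone operator. In the latter case it is the v-GNE, unless it never leaves the boundary of the feasible set. Under shared equalities, the constant differences of [1] give the only tractable price curves.
2. **Set-valued selections (Theorem 2).** Excluding a neighborhood of the v-GNE in a single one-resource game already makes a consistent selection intractable.
3. **Sharing rules (Theorems 3 and 4).** A rule imposed on each constraint separately is tractable exactly when it accepts all outcomes with equal multipliers.
4. **Other equilibria (Theorem 5).** It is NP-hard to decide whether a non-variational GNE exists.

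The proofs rest on one construction. Any departure from equal multipliers can be turned into an amplifier, which I call a valve. Valves can be wired into an arbitrary feedback circuit without destroying strong monotonicity.

# 2 Generalized Nash Equilibrium Problems and Their Selections

## 2.1 Main Existing Results

Rosen [4] introduced equilibria whose multipliers are proportional to prescribed weights. He proved existence for all positive weights, and gave a convergent method when the *weighted* pseudo-gradient satisfies a monotonicity condition. Fukushima [5] allowed more general restrictions on the multipliers. Parameterized variational inequalities [6, 7] explore the whole GNE set, without polynomial bounds. The case for the v-GNE as a refinement is studied in [8], and its dependence on cost units is criticized in [9]. See [10] for a survey.

Distributed methods such as [11] enforce multiplier consensus. The dynamics of [1, 2] avoid it for equalities, and [3] treats linear inequalities under sufficient conditions.

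Earlier PPAD-hardness results for coupled constraints use nonconvex objectives [12, 13] or constraints that differ between players [13]. The latter setting corresponds to the extreme rule in which only one agent yields. In those problems, finding any solution is hard. For finite games, NP-hardness of deciding whether a second equilibrium exists goes back to [14].

| Setting | Target | Complexity |
|---|---|---|
| Strongly monotone quadratic, shared constraints | v-GNE | Polynomial [15] |
| Nonconvex objective, shared constraints | Any local solution | PPAD-hard [12, 13] |
| Monotone, non-shared constraints | Any solution | PPAD-hard [13] |
| Strongly monotone quadratic, shared constraints | Any rule rejecting an equal-multiplier outcome | PPAD-hard (this paper) |

## 2.2 GNEPs and the KKT System

Each agent $v$ chooses $z_v$ in a compact box $Z_v$ and has a cost $f_v(z)$ that is differentiable in $z_v$. A shared constraint $i$ has an ordered list of users $v_1,\dots,v_k$ and reads

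$$g^i(z)=\sum_{j=1}^k y^i_j(z_{v_j})\le 0 .$$

The affine function $y^i_j$ is the *load* of the $j$-th user. The joint feasible set $\Omega$ is nonempty. Shared equalities are also allowed in Section 3.2.

**Assumption 1.** The pseudo-gradient $F=(\nabla_{z_v}f_v)_v$ is $\delta$-strongly monotone and $L$-Lipschitz. The condition number is $L/\delta$.

A game is *quadratic* if $F(z)=Mz-w$. Games with the same constraints and pseudo-gradient are identified.

Since the constraints are linear, $z$ is a GNE if and only if there are multipliers satisfying

$$z_v=P_{Z_v}\Big(z_v-F_v(z)-\sum_i\lambda^i_v\nabla_{z_v}g^i\Big),\qquad 0\le\lambda^i_v\perp g^i(z)\le0, \tag{1}$$

where $P$ denotes projection. The v-GNE is the unique $z\in\Omega$ with $F(z)^\top(z'-z)\ge0$ for all $z'\in\Omega$. Equivalently, (1) holds with $\lambda_v^i$ independent of $v$ [10].

## 2.3 Selections

A *selection* $\sigma$ assigns to each game $G$ a set $\sigma(G)$ of its GNEs. Agents and constraints may carry labels, such as weights, which $\sigma$ may read.

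**Definition 1 (Consistency).** Let $S$ be a set of agents that shares no constraint with the remaining agents. Let $G[S,z]$ be the game among $S$, renumbered in order, with the other decisions frozen at $z$. The selection is *consistent* if, for every such $S$,

$$z\in\sigma(G)\ \Longrightarrow\ z_S\in\sigma(G[S,z]).$$

This is a weak form of the reduced-game axiom of Peleg and Tijs [16]. It says that a group divides its own resources in the same way whether its environment is fixed or is produced by other agents. The v-GNE, Rosen's equilibria and all rules in Section 4 are consistent.

**Definition 2 (Intractability).** A selection is *intractable* if there are constants $\kappa,\varepsilon>0$ for which the following task is hard: given a game of condition number at most $\kappa$, return a point within $\varepsilon$ of $\sigma(G)$ in the maximum norm. Hard means both of the following.

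- (a) The task is PPAD-hard on quadratic games with rational data.
- (b) On games with at most $n$ variables, every randomized algorithm with success probability $2/3$ needs $2^{\Omega(n)}$ evaluations of $F$.

Part (b) is unconditional. For comparison, the projected gradient method approximates the v-GNE with $O(\log(n/\varepsilon))$ evaluations when $\kappa$ and the box sides are bounded.

**Example 1.** Two agents choose $y_1,y_2\in[-5,4]$ subject to $y_1+y_2\le0$, with costs $\frac12(y_1-3)^2$ and $\frac12(y_2-1)^2$. The GNEs are $(t,-t)$ for $-1\le t\le3$, with multipliers $(3-t,1+t)$. The v-GNE has $t=1$. Equal division gives $t=0$, Rosen's condition $\lambda_2=3\lambda_1$ gives $t=2$, and priority for agent 1 gives $t=3$. By Theorem 2, any consistent selection making one of the last three choices is intractable.

# 3 Consistent Selections

## 3.1 Preliminaries

Unmarked norms are Euclidean, and $\operatorname{sat}(t)=\min\{1,\max\{0,t\}\}$. I use two published hardness results.

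An instance of **Pure-Circuit** is a finite set $U$ of nodes, each the output of exactly one gate. A solution assigns a value in $\{0,1,\bot\}$ to each node, subject to the following conditions.

- A NOR gate has two inputs and one output. The output is $1$ if both inputs are $0$, and is $0$ if some input is $1$.
- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

**Proposition 1 ([17]).** *Pure-Circuit is PPAD-complete.*

Trees of PURIFY gates copy the values $0$ and $1$. We may therefore assume that each node is an input of at most one gate.

**Proposition 2 ([18], building on [19, 20]).** *There are constants $\ell_0,\varepsilon_0>0$ with the following property. Given oracle access to an $\ell_0$-Lipschitz map $\Phi:[0,1]^n\to[0,1]^n$, a randomized algorithm needs $2^{\Omega(n)}$ queries to find, with probability $2/3$, a point with $\|\Phi(x)-x\|\le\varepsilon_0\sqrt n$.*

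A Pure-Circuit instance defines an affine map $\phi:\mathbb R^U\to\mathbb R^U$. For the output $u$ of a NOR gate with inputs $u',u''$, let $\phi_u(\omega)=3-4\omega_{u'}-4\omega_{u''}$. For the two outputs of a PURIFY gate with input $u'$, use $4\omega_{u'}-1$ and $4\omega_{u'}-2$. This map is $\sqrt{32}$-Lipschitz.

**Lemma 1 (Decoding).** *Suppose that $\omega\in[0,1]^U$ satisfies, for every $u$,*

$$\phi_u(\omega)\le0\Rightarrow\omega_u\le0.1,\qquad \phi_u(\omega)\ge1\Rightarrow\omega_u\ge0.9. \tag{2}$$

*Then a solution can be read from any $\tilde\omega$ with $\|\tilde\omega-\omega\|_\infty\le0.05$. The same holds for $\omega\in\mathbb R^U$ if NOR gates use $\phi_u=\min\{2-4\omega_{u'},2-4\omega_{u''}\}$.*

*Proof of Lemma 1.* Assign $0$ if $\tilde\omega_u\le0.2$, assign $1$ if $\tilde\omega_u\ge0.8$, and assign $\bot$ otherwise. Value $0$ implies $\omega_u\le1/4$, and value $1$ implies $\omega_u\ge3/4$. Hence, whenever a gate prescribes output $0$ or $1$, we have $\phi_u\le0$ or $\phi_u\ge1$ respectively, and (2) gives that output. For every $t$, either $4t-1\ge1$ or $4t-2\le0$. So each PURIFY gate has an output in $\{0,1\}$. ∎

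**Definition 3 (Valve).** A *valve of gain* $\Gamma\in\mathbb N$ is a family of games $V_\xi$, $\xi\in[0,1]$, with common constraints, pseudo-gradient $Hx+\xi b+b_0$, and an output $o(x)=e^\top x+e_0$. All data are rational. For some rational $\nu,\beta>0$, all vectors $X$ and all scalars $\Xi$,

$$X^\top HX+\Xi\,b^\top X\ \ge\ \nu\|X\|^2+\Gamma\beta\,(e^\top X)^2-\beta\,\Xi^2. \tag{3}$$

A selection *switches* the valve if $o<0$ on $\sigma(V_0)$ and $o>1$ on $\sigma(V_1)$.

Inequality (3) says that moving the input costs little monotonicity, while moving the output supplies much more.

Let $\phi:\mathbb R^U\to\mathbb R^U$ be $\ell$-Lipschitz, and take a valve of gain $\Gamma\ge2\ell^2+1$. The *network game* $G(\phi)$ has, for each $u\in U$, a copy of the valve with variables $x_u$ and input $\xi_u$. It also has two scalar agents who choose $\xi_u,\omega_u\in[0,1]$, with respective costs

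$$2\beta\,(\xi_u-\phi_u(\omega))^2,\qquad \Gamma\beta\,(\omega_u-o(x_u))^2 .$$

**Lemma 2 (Wiring).** *The game $G(\phi)$ is strongly monotone, and its condition number is bounded in terms of $\ell$ and the valve alone. Its GNEs are the points at which each $x_u$ is a GNE of $V_{\xi_u}$ and*

$$\xi_u=\operatorname{sat}(\phi_u(\omega)),\qquad\omega_u=\operatorname{sat}(o(x_u)). \tag{4}$$

*Proof of Lemma 2.* Let $(X,\Xi,W)$ be the difference of two points in the variables $(x,\xi,\omega)$. In the monotonicity inner product, the agents $\xi_u$ contribute at least

$$4\beta(\|\Xi\|^2-\ell\|\Xi\|\|W\|)\ge2\beta\|\Xi\|^2-2\beta\ell^2\|W\|^2 .$$

The agents $\omega_u$ contribute at least $\Gamma\beta\|W\|^2-\Gamma\beta\sum_u(e^\top X_u)^2$. Adding (3) for each valve gives the lower bound

$$\nu\|X\|^2+\beta\|\Xi\|^2+\beta\|W\|^2 .$$

Apart from $\phi$, the pseudo-gradient consists of identical diagonal blocks, which bounds its Lipschitz constant. The equations (4) are the best responses of the scalar agents. ∎

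**Lemma 3 (Valves Imply Intractability).** *A consistent selection that switches valves of arbitrarily large gain is intractable.*

*Proof of Lemma 3.* At a selected equilibrium of $G(\phi)$, consistency gives $x_u\in\sigma(V_{\xi_u})$. Therefore

$$\xi_u\in\{0,1\}\ \Longrightarrow\ \omega_u=\xi_u. \tag{5}$$

**1. PPAD-hardness.** Fix a switched valve of gain $65$, and let $\phi$ come from a Pure-Circuit instance. The game $G(\phi)$ is quadratic and can be built in polynomial time. Equations (4) and (5) imply (2), so Lemma 1 applies.

**2. Evaluations of $F$.** Let $\Phi$ be as in Proposition 2. I use the standard unary encoding. Fix an integer $Q\ge2/\varepsilon_0$, let $U=\{1,\dots,n\}\times\{0,\dots,Q-1\}$, and put

$$\bar\omega_i=\operatorname{sat}\Big(\frac1Q\sum_l\omega_{il}\Big),\qquad\phi_{il}(\omega)=Q\,\Phi_i(\bar\omega)-l .$$

This map is $Q\ell_0$-Lipschitz, so one fixed valve suffices. The game has $O(n)$ variables, and one evaluation of $F$ uses one query to $\Phi$.

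By (4), $\sum_l\xi_{il}=Q\Phi_i(\bar\omega)$, and at most one term is fractional. By (5), $|\bar\omega_i-\Phi_i(\bar\omega)|\le1/Q$. A point within $\varepsilon_0/(2+2\ell_0)$ of a selected equilibrium therefore solves the problem in Proposition 2. ∎

## 3.2 Arbitrary Shared Constraints

Fix the constraints and the matrix $M$ of a rational quadratic game. Let $G_w$ be the game with pseudo-gradient $Mz-w$. Call $\sigma$ *decisive* on this family if $\sigma(G_w)=\{J(w)\}$ for a continuous map $J$ on $\mathbb R^n$. The force exerted by the constraints at the selected points is described by

$$T=\{(J(w),\,w-MJ(w)) : w\in\mathbb R^n\}.$$

**Theorem 1 (Tractability Forces the v-GNE).** *Let $\sigma$ be consistent, and decisive on $(G_w)$. If $\sigma$ is not intractable, then:*

1. *$T$ is monotone, that is, $(z-z')^\top(q-q')\ge0$ for all $(z,q),(z',q')\in T$.*
2. *If $J(w)\in\operatorname{int}\Omega$ for at least one $w$, then $J(w)$ is the v-GNE of $G_w$ for every $w$.*

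*Proof of Theorem 1.* Suppose that $T$ is not monotone. Steps 1–4 construct switched valves of arbitrarily large gain, which proves the first claim by Lemma 3.

**1. A nearly singular response.** Let $(\bar z,\bar q)$ be a difference of two points of $T$ with $\bar z^\top\bar q<0$. The matrix

$$A_1=I-\frac{\bar z\bar z^\top}{\|\bar z\|^2}-\frac{\bar q\bar q^\top}{\bar z^\top\bar q}$$

is positive definite and satisfies $A_1\bar z+\bar q=0$. Choose a rational $\mu>0$ such that $x^\top Ax\ge2\mu\|x\|^2$ for every $A$ on the segment from $M$ to $A_1$. Define

$$\chi(A)=\inf\frac{\|A\,\Delta z+\Delta q\|}{\|\Delta z\|},$$

where the infimum is over differences of points of $T$ with $\Delta z\ne0$. The function $\chi$ is $1$-Lipschitz, and $\chi(A_1)=0$.

Fix $\eta>0$, and choose a matrix $A$ as follows.

- *Case I:* $\chi(M)<\eta$. Set $A=M$.
- *Case II:* $\chi(M)\ge\eta$. Then $J$ is $(1/\eta)$-Lipschitz. Some matrix on the segment has $\chi=\eta/2$. Choose a nearby rational $A$ with $0<\chi(A)<\eta$ and $x^\top Ax\ge\mu\|x\|^2$.

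**2. Two close inputs with distant outputs.** Since $\chi(A)<\eta$, there are $(z^0,q^0),(z^1,q^1)\in T$ with $D=\|z^1-z^0\|>0$ and

$$\|(Az^1+q^1)-(Az^0+q^0)\|<\eta D .$$

For $t\in\{0,1\}$, choose a rational $a^t$ so close to $Az^t+q^t$ that $\|a^1-a^0\|\le\eta D$ and

$$(z,q)\in T,\quad Az+q=a^t\ \Longrightarrow\ \|z-z^t\|\le D/10. \tag{6}$$

This is possible by continuity of $J$ in Case I, and by $\chi(A)>0$ in Case II.

The two balls in (6) are at distance $0.8D$. Hence there is a rational affine function $\psi$, with slope of norm at most $2/D$, that is negative on the first ball and exceeds $1$ on the second.

**3. The valve switches.** Put $K=A-M$, and choose $m\ge2$ with $m-1>\|K\|/\min\{\eta,\mu\}$. Take $m$ copies of the game, played by disjoint sets of agents. In this step and the next, $z_j$ denotes the joint decision of copy $j$. Give it the pseudo-gradient $Mz_j-w_j$, where

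$$w_j=a^0+\xi(a^1-a^0)-\frac{K}{m-1}\sum_{l\ne j}z_l .$$

The output is $o=\psi(\frac1m\sum_jz_j)$.

Since $w_j$ does not depend on $z_j$, the reduced game of copy $j$ is exactly $G_{w_j}$. At a selected equilibrium, consistency gives $z_j=J(w_j)$. Moreover,

$$w_j-w_l=\frac{K}{m-1}(z_j-z_l).$$

In Case I, $K=0$, so all $z_j$ coincide. In Case II they coincide because $J$ is $(1/\eta)$-Lipschitz and $\|K\|<\eta(m-1)$.

For $\xi=t\in\{0,1\}$, their common value $z$ thus satisfies $(z,a^t-Az)\in T$. By (6), the valve switches.

**4. The gain is large.** Write a perturbation as $X_j=\bar X+E_j$ with $\sum_jE_j=0$. Then

$$X^\top HX=m\,\bar X^\top A\bar X+\sum_jE_j^\top\Big(M-\frac K{m-1}\Big)E_j\ge\mu\|X\|^2 .$$

We also have $m\|\bar X\|^2\le\|X\|^2$, $|e^\top X|\le2\|\bar X\|/D$, and

$$|\Xi\,b^\top X|\le m\eta D\,|\Xi|\,\|\bar X\|\le\frac{\mu m}4\|\bar X\|^2+\frac{m\eta^2D^2}{\mu}\Xi^2 .$$

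Together these give

$$X^\top HX+\Xi\,b^\top X\ge\frac\mu2\|X\|^2+\frac{\mu mD^2}{16}(e^\top X)^2-\frac{m\eta^2D^2}{\mu}\Xi^2 .$$

So (3) holds for every integer $\Gamma<\mu^2/(16\eta^2)$. Since $\mu$ does not depend on $\eta$, the gain is arbitrarily large.

**5. Identification of the v-GNE.** The pseudo-gradient vanishes at an interior GNE, and $M$ is invertible. Therefore

$$\{z\in\operatorname{int}\Omega:J(Mz)=z\}=\{z\in\operatorname{int}\Omega:J(Mz)\in\operatorname{int}\Omega\}.$$

This set is relatively closed by the first description, open by the second, and nonempty by hypothesis. It is thus all of $\operatorname{int}\Omega$, so $(z',0)\in T$ for every interior $z'$.

For $z=J(w)$, monotonicity of $T$ now gives $(Mz-w)^\top(z'-z)\ge0$. By continuity this holds for all $z'\in\Omega$, so $z$ is the v-GNE. ∎

Under shared equalities the interior is empty, and only the first claim applies. It identifies exactly the freedom used in [1].

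**Corollary 1 (Shared Equalities).** *Let each component of $\varphi:\mathbb R\to\mathbb R^k$ be continuous, nondecreasing and onto. Select the GNEs at which the multipliers of every $k$-user equality lie on the curve $\varphi$. This selection is intractable unless all differences $\varphi_j-\varphi_l$ are constant. If they are constant, such a GNE is obtained as the v-GNE of a game with shifted linear costs.*

*Proof of Corollary 1.* Take $M=I$ and $\Omega=\{y\in[-1,1]^k:\mathbf 1^\top y=0\}$. A selected point satisfies $y_j=P_{[-1,1]}(w_j-\varphi_j(p))$ for some $p$. Each coordinate decreases continuously from $1$ to $-1$ as $p$ grows, so the zero-sum condition determines a unique $y$. For bounded $w$ the parameter $p$ is bounded, so $y$ depends continuously on $w$.

The set $T$ contains $(y,\varphi(p))$ for all $y\in\Omega$ and all $p$. Monotonicity then forces $\varphi(p)-\varphi(p')$ to be a multiple of $\mathbf 1$. Conversely, constant differences can be absorbed into the linear costs, as in [1]. ∎

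**Remark 1.** The networks behind Theorem 1 always have a GNE in which every copy is played according to $J$. Indeed, updating each copy by $J$ and each scalar agent by (4) is a continuous self-map of a compact convex set.

## 3.3 Set-Valued Selections

A selection might hope to remain tractable by allowing many outcomes and excluding only a few. The next result rules this out as soon as a neighborhood of one v-GNE is excluded.

A *division problem* has $k\ge2$ scalar agents, rational data, costs $\frac{h_v}2(y_v-c_v)^2$, and the single shared constraint $\sum_vy_v\le0$. The demand of agent $v$ at price $p$ is

$$D_v(p)=P_{Z_v}(c_v-p/h_v).$$

I require the resource to be contested, meaning $\sum_vD_v(0)>0$. The v-GNE is then $y^\circ_v=D_v(\pi)$ for a rational price $\pi>0$, and $\sum_vy_v^\circ=0$.

Put $h=\min_vh_v$ and $\gamma=h/(4k)$. Take $m$ copies of the problem, with decisions $y_{jv}$ and slacks $s_j=-\sum_vy_{jv}$. Give $y_{jv}$ the pseudo-gradient

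$$h_v(y_{jv}-c_v)+\pi-\theta_j,\qquad\theta_j=\pi\xi+\gamma\sum_{l\ne j}s_l .$$

For each pair $(j,v)$, add an agent $\rho_{jv}\in[0,1]$ with cost $\frac h2(\rho_{jv}-y_{jv}+y_v^\circ)^2$. Call the resulting game $V_\xi$, and set $\bar\rho=\frac1m\sum_{j,v}\rho_{jv}$.

**Lemma 4 (Division Valve).** *With any fixed rational affine function of $\bar\rho$ as output, $V_\xi$ has gain $\Omega(m)$. At every GNE of $V_\xi$, all slacks vanish and $\theta_j=\pi\xi$. If $\xi=0$, every copy plays $y^\circ$.*

*Proof of Lemma 4.*

**1. Gain.** For a perturbation $(Y,R)$ of $(y,\rho)$, let $S_j=\sum_vY_{jv}$, $S=\sum_jS_j$ and $\bar R=\frac1m\sum_{j,v}R_{jv}$. The left side of (3) equals

$$\sum_{j,v}h_vY_{jv}^2+\gamma\Big(S^2-\sum_jS_j^2\Big)-\pi\Xi S+h\sum_{j,v}(R_{jv}^2-R_{jv}Y_{jv}).$$

Use $\sum_jS_j^2\le k\|Y\|^2$, $\bar R^2\le\frac km\|R\|^2$, and Young's inequality. The expression is at least

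$$\frac h4(\|Y\|^2+\|R\|^2)+\frac{hm}{4k}\bar R^2-\frac{\pi^2}{4\gamma}\Xi^2 .$$

The last coefficient does not depend on $m$, which proves the claim on the gain.

**2. Equilibria.** At a GNE, $y_{jv}=D_v(\pi-\theta_j+\lambda_{jv})$ and $\theta_j\ge0$. If $s_j>0$, the multipliers of copy $j$ vanish. Then $y_{jv}\ge y_v^\circ$ for all $v$, which contradicts $s_j>0$. Hence all slacks vanish.

If $\xi=0$, then $y_{jv}\le y^\circ_v$ for all $v$. Both sides sum to zero, so they are equal. ∎

**Theorem 2 (One Rejection Suffices).** *Let $\sigma$ be consistent. If the v-GNE of some division problem $G_0$ is not in the closure of $\sigma(G_0)$, then $\sigma$ is intractable.*

*Proof of Theorem 2.* Choose a rational $r\in(0,1]$ with $\|y-y^\circ\|_1\ge2r$ on $\sigma(G_0)$. Use the division valve with output $o=3\bar\rho/r-1$.

At any GNE, $\rho_{jv}=\operatorname{sat}(y_{jv}-y_v^\circ)$. For $\xi=0$, Lemma 4 gives $o=-1$.

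For $\xi=1$, we have $\theta_j=\pi$, so the reduced game of each copy is $G_0$. At a selected equilibrium, consistency gives $\|y_j-y^\circ\|_1\ge2r$. The coordinates of $y_j-y^\circ$ sum to zero, so $\sum_v\rho_{jv}\ge r$. Hence $o\ge2$, and Lemma 3 applies. ∎

**Corollary 2 (Independence of Units).** *Let $\sigma$ be consistent and unchanged when each cost is multiplied by a positive constant. Then either $\sigma$ is intractable, or it selects a dense subset of all GNEs in every division problem.*

*Proof of Corollary 2.* If $\sigma$ is not intractable, Theorem 2 puts the v-GNE of every rational rescaling of $G_0$ in the closure of $\sigma(G_0)$. By continuity, the same holds for all positive rescalings.

A GNE with positive multipliers is the v-GNE for the costs $f_v/\lambda_v$. Such GNEs are dense. Indeed, for any GNE $y$ and $0<t\le1$, the point $(1-t)y+ty^\circ$ has zero sum, and each of its coordinates is a demand at a positive price. ∎

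# 4 Sharing Rules

## 4.1 Definition and Existence

Fix $k\ge2$, and consider games in which every shared constraint has $k$ users. An *outcome* of a constraint is a pair $(y,\lambda)\in\mathbb R^k\times\mathbb R^k_{\ge0}$ of loads and multipliers with $\mathbf 1^\top y\le0$ and $(\mathbf 1^\top y)\lambda=0$. It is *uniform* if $\lambda$ is a multiple of $\mathbf 1$.

**Definition 4 (Sharing Rule).** A *sharing rule* is any closed set $\mathcal R$ of outcomes that contains those with $\lambda=0$. An *$\mathcal R$-equilibrium* is a solution of (1) with $(y^i(z),\lambda^i)\in\mathcal R$ for every $i$.

An *$\varepsilon$-equilibrium* has $z_v\in Z_v$ and $\lambda\ge0$, and satisfies the projection equation and membership in $\mathcal R$ up to $\varepsilon$ in the maximum norm.

Each rule defines a consistent selection. Three families of examples are the following.

- **Price curves.** Require $\lambda=\varphi(p)$ for some $p\ge0$, where $\varphi\ge0$ is continuous and nondecreasing with $\mathbf 1^\top\varphi(p)=p$. Rays give Rosen's weights [4] and strict priority.
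- **Bounded price ratios.** Require $\lambda$ to lie in a nonzero closed convex cone, in the spirit of [5].
- **Quotas.** Fix $\underline y$ with $\mathbf 1^\top\underline y\le0$. Require $y_j\ge\underline y_j$ whenever $\lambda_j>0$, so that a user who is held back receives at least its quota.

Each example has a continuous *rationing map* $\Psi$, meaning that $(\Psi(w),w-\Psi(w))\in\mathcal R$ for all $w\in\mathbb R^k$. For curves, take $\Psi(w)=w-\varphi(\max\{0,\mathbf 1^\top w\})$. For cones, use any ray in the cone. For quotas, take $\Psi_j(w)=\min\{w_j,\underline y_j+t\}$ with the largest $t\in[0,\infty]$ that keeps the sum nonpositive.

Call a game *regular* if each agent has a decision $\bar z_v\in Z_v$ that makes all its shared constraints strict, whatever the others choose.

**Proposition 3 (Existence).** *If $\mathcal R$ has a continuous rationing map, every regular game has an $\mathcal R$-equilibrium. If the map is piecewise affine with rational data, finding one in a regular quadratic game is in PPAD.*

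*Proof of Proposition 3.* Restrict the multipliers to $[0,\Lambda]$. Update $z$ by the projection in (1), and update $\lambda^i$ to

$$\min\{\Lambda\mathbf 1,\ w^i-\Psi(w^i)\},\qquad w^i=y^i(z)+\lambda^i .$$

Brouwer's theorem gives a fixed point, at which $y^i(z)\ge\Psi(w^i)$. If $\lambda_v^i>0$, then $\mathbf 1^\top\Psi(w^i)=0$, so $g^i(z)\ge0$.

Testing the projection equation of agent $v$ against $\bar z_v$ gives

$$0\le F_v(z)^\top(\bar z_v-z_v)+\sum_i\lambda_v^i\,g^i(\bar z_v,z_{-v}).$$

By regularity, this bounds the multipliers independently of $\Lambda$. For large $\Lambda$ the truncation is inactive, so $y^i(z)=\Psi(w^i)$ and the outcome lies in $\mathcal R$.

In the piecewise affine case, a suitable $\Lambda$ is found by linear programming. The update is then a polynomial-size circuit of rational affine, minimum and maximum gates. Fixed points of such circuits can be found in PPAD [21]. ∎

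## 4.2 The Dichotomy

**Theorem 3 (Dichotomy for Sharing Rules).** *Let $\mathcal R$ be any sharing rule.*

1. *If $\mathcal R$ contains every uniform outcome, the v-GNE is an $\mathcal R$-equilibrium. In quadratic games it can be computed exactly in polynomial time.*
2. *Otherwise $\mathcal R$ is intractable. Moreover, for some constant $\varepsilon>0$, finding an $\varepsilon$-equilibrium is PPAD-hard. This holds for regular quadratic games of bounded condition number in which each agent is scalar and uses at most one shared constraint.*

*Proof of Theorem 3.*

**1. The tractable case.** With equal multipliers, (1) is a monotone linear complementarity problem, which is solvable in polynomial time [15].

**2. Intractability.** Suppose that $(y^\circ,\pi\mathbf 1)\notin\mathcal R$. Then $\pi>0$ and $\mathbf 1^\top y^\circ=0$. Since $\mathcal R$ is closed, we may take these data rational. Consider the division problem

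$$h_v=1,\qquad c_v=y^\circ_v+\pi,\qquad Z_v=[y_v^\circ-k,\ y_v^\circ+1]. \tag{7}$$

Its v-GNE is $y^\circ$. A GNE $y$ near $y^\circ$ has the unique multipliers $c-y$, so $\mathcal R$ rejects it. Theorem 2 applies.

The resulting networks are regular, since an agent at its lower bound leaves slack at least $1$.

**3. Approximate equilibria.** Fix the division valve of gain $65$. For small $\varepsilon$, its $\varepsilon$-equilibria have uniformly bounded multipliers. Indeed, a sufficiently large multiplier puts its agent within $\varepsilon$ of the lower bound. The constraint then has slack at least $1-\varepsilon$, which forces that multiplier to be at most $\varepsilon$.

By compactness and closedness of $\mathcal R$, the strict inequalities $o<0$ for $V_0$ and $o>1$ for $V_1$ therefore hold at all sufficiently accurate approximate equilibria.

At an $\varepsilon$-equilibrium of $G(\phi)$, equations (4) hold up to $O(\varepsilon)$, with constants independent of the circuit. If $\phi_u(\omega)\le0$, then $x_u$ is an $O(\varepsilon)$-equilibrium of $V_0$, so $\omega_u=O(\varepsilon)$. Similarly, $\phi_u(\omega)\ge1$ gives $\omega_u\ge1-O(\varepsilon)$. Thus (2) holds for a small constant $\varepsilon$, and Lemma 1 applies. ∎

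**Remark 2.** Combining Theorem 3 with Proposition 3, computing Rosen's normalized equilibrium of a regular, strongly monotone quadratic game is PPAD-complete for every fixed list of unequal rational weights. The same holds for every rational quota rule. The condition number must depend on the rule, because for fixed $\kappa$, weights close enough to equal preserve strong monotonicity.

## 4.3 Uncoupled Costs

The games above couple the agents' costs. For the usual rules, the shared constraints alone already produce hardness.

Call a two-user rule *gap-free* if, for $p>0$,

$$(y,\lambda),(y,\lambda')\in\mathcal R,\quad\lambda_1\le p\le\lambda_2,\quad\lambda_2'\le p\le\lambda_1'\quad\Longrightarrow\quad(y,p\mathbf 1)\in\mathcal R .$$

Price curves are gap-free by monotonicity and continuity. So is every rule whose permitted multipliers at each $y$ form a convex cone. This covers all the examples of Section 4.1.

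**Theorem 4 (Pure Resource Allocation).** *Let $\mathcal R$ be gap-free and reject a uniform outcome. For some constant $\varepsilon>0$, finding an $\varepsilon$-equilibrium is PPAD-hard for regular games of the following form. Each agent is scalar, has a strongly convex quadratic cost depending only on its own decision, and uses at most three shared constraints, all with positive coefficients.*

*Proof of Theorem 4.*

**1. A rejected region.** Choose a rational rejected outcome $(y^\circ,p\mathbf 1)$. Since $\mathcal R$ is gap-free, we may assume, after exchanging the two roles if necessary, that it rejects every $(y^\circ,\lambda)$ with $\lambda_2\le p\le\lambda_1$. By compactness, for some rational $\eta\in(0,1)$ the set

$$\|y-y^\circ\|_\infty\le\eta,\qquad(1-\eta)p\le\lambda_1\le16p,\qquad0\le\lambda_2\le(1+\eta)p \tag{8}$$

has positive distance from $\mathcal R$.

**2. The game.** Let $m$ be the least integer with $(1+\eta)^m\ge8$. Replace each node $u$ of a Pure-Circuit instance by a chain of agents in positions $0,\dots,m_u$. Choose $m_u\in\{m,m+1\}$ even for a NOR output and odd for a PURIFY output.

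An agent $v$ in position $j$ has scale $\tau_v=\tau(1+\eta)^j$, where $\tau=\eta/512$. Thus $\tau_v\le32\tau$. It chooses $x_v\in[-4,1]$ and has

$$-f_v'(x_v)=p\tau_v\Big(1+\frac{\eta(1-x_v)}{10}\Big)\in\big[p\tau_v,\ (1+\eta/2)p\tau_v\big].$$

An arc $a\to v$ with parameters $(g,d)$ is the shared constraint $x_v\le d-gx_a$. Its first and second loads are

$$y^\circ_1+\tau_vgx_a,\qquad y_2^\circ+\tau_v(x_v-d).$$

They always lie within $\eta$ of $y^\circ$.

Consecutive agents in a chain are joined by arcs $(1,1)$. Gate arcs run from the last agent of an input chain to the first agent of an output chain. A NOR gate uses two arcs $(4,2)$. A PURIFY gate uses $(4,2)$ and $(4,3)$.

An agent near $-4$ leaves slack at least $\tau$ in all its constraints, so the game is regular.

**3. Bounds on the multipliers.** The derivative of the Lagrangian of agent $v$ is

$$E_v=f_v'(x_v)+\tau_v\sum_{a\to v}\lambda_2^{av}+\sum_{v\to a}\tau_ag_{va}\lambda_1^{va}.$$

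Each coefficient $\tau_ag_{va}$ is at least $\tau_v/8$, and these coefficients sum to at most $(1+\eta)\tau_v$.

Take an $\varepsilon$-equilibrium, with $\varepsilon$ small in terms of the rule. Then $E_v\le\varepsilon$ unless $x_v\le-4+\varepsilon$, and $E_v\ge-\varepsilon$ unless $x_v\ge1-\varepsilon$.

The case $x_v\le-4+\varepsilon$ cannot occur. All multipliers of $v$ would be at most $\varepsilon$, giving $E_v<-\varepsilon$. Hence $E_v\le\varepsilon$ for every agent.

It follows that $\lambda_2\le(1+\eta)p$ and $\lambda_1\le16p$ on every arc. Since the region (8) is excluded, $\lambda_1<(1-\eta)p$ on every arc.

**4. Evaluation of the circuit.** The outgoing terms in $E_v$ sum to at most $(1-\eta^2)p\tau_v$. If $x_v<1-\varepsilon$, then

$$\sum_{a\to v}\lambda_2^{av}\ge\eta^2p-\varepsilon/\tau>2\varepsilon .$$

So some incoming constraint is tight up to $O(\varepsilon)$. Together with approximate feasibility, this gives

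$$x_v=\min\Big\{1,\ \min_{a\to v}(d_{av}-g_{av}x_a)\Big\}+O(\varepsilon).$$

A chain starting at $\min\{1,t\}$ therefore ends, up to $O(\varepsilon)$, at $\operatorname{sat}(t)$ if $m_u$ is even and at $1-\operatorname{sat}(t)$ if $m_u$ is odd.

Let $\omega_u$ be the last decision in chain $u$. Then $\omega_u=\operatorname{sat}(\phi_u(\omega))+O(\varepsilon)$, with the second form of the NOR gate in Lemma 1. That lemma completes the proof. ∎

**Remark 3.** Here an agent is the first user of some constraints and the second user of others. This cannot be avoided. With uncoupled costs and one positive weight per agent, Rosen's equilibrium is the solution of a convex program.

# 5 Finding Any Other Equilibrium

The last result makes no assumption on how equilibria are selected.

**Theorem 5 (A Second Equilibrium).** *For strongly monotone quadratic games, it is NP-hard to distinguish the case in which the v-GNE is the only GNE from the case in which another GNE lies at maximum-norm distance at least $1$ from it.*

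*Proof of Theorem 5.*

**1. The equilibria of the network.** Use the division valve for (7) with $k=2$, $y^\circ=0$, $\pi=1$, and output $o=\bar\rho$. By Lemma 4 and (1), its GNEs are exactly those in which each copy plays $(t_j,-t_j)$ with $|t_j|\le\xi$. Its possible outputs form the interval $[0,\xi]$.

Given a graph on $n$ vertices and an integer $K\ge1$, set

$$\phi_u(\omega)=\frac1K\sum_{u'}\omega_{u'}-2n\sum_{u'\sim u}\omega_{u'} .$$

The gain required for $G(\phi)$ is polynomial in $n$, so this game has polynomial size. By Lemma 2, the vectors $\omega$ that occur at GNEs are exactly the solutions of

$$0\le\omega_u\le\operatorname{sat}(\phi_u(\omega))\quad\text{for all }u. \tag{9}$$

The solution $\omega=0$ forces all variables to vanish. There $F=0$, so this point is the v-GNE.

**2. Reduction from Independent Set.** The indicator of an independent set of size $K$ solves (9) and gives a GNE at distance at least $1$.

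Conversely, let $\omega\ne0$ solve (9), and put $\Sigma=\sum_u\omega_u$. A vertex in the support has $\omega_u\le\Sigma/K$, and each of its neighbors has weight at most $\Sigma/(2nK)$. Hence the support vertices that have a neighbor in the support carry total weight at most $\Sigma/(2K)$.

The remaining support vertices are independent and carry weight at least $\Sigma-\Sigma/(2K)$. There are at least $K-\frac12$ of them, and therefore at least $K$. ∎

# 6 Conclusion and Discussion

The special position of the v-GNE does not come from a shortage of proof techniques. Among consistent selections, tractability forces monotonicity wherever the selection is decisive. Among rules for shared inequalities, it forces acceptance of every outcome with equal multipliers. Unequal weights, priorities and quotas can each encode a general fixed-point problem inside a strongly monotone game.

These results concern which equilibrium is demanded, not which messages are sent. They do not prevent dynamics without multiplier exchange from converging to some GNE. They do explain the gap between equalities and inequalities in [1]. Under an equality, a constant multiplier difference can persist in every state. Under an inequality, the difference must vanish whenever the constraint is slack, and a rule that requires it to return creates a valve.

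All lower bounds are worst-case statements, and their constants depend on the selection.

## 6.1 Future Work

Two cases remain open. The first is a classification of set-valued selections that treat several constraints jointly and accept the v-GNE of every division problem. The second is the case of uncoupled costs without the gap-free assumption.
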